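# Remote Empirical Coordination with Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote empirical coordination when all $L$ agents must apply the same deterministic encoder, with $K$ possible messages, to their noisy copies of an action sequence of length $n$. The matrix of the observation channel is assumed to be invertible and to have no zero entry. For $2\le K=o(n)$, we prove that $I(X;Y)$ is the exact threshold on $\frac{K-1}{2n}\ln(1+L/K)$ for achieving a desired distribution $p_{X,Y}$. In particular, the critical number of one-bit agents is $e^{2nI(X;Y)+o(n)}$. For $K/n\to\infty$ with $K=n^{1+o(1)}$, the same threshold applies to $\frac Ln\ln(K/n)$. Neither threshold depends on the channel, although both results fail for noiseless observations. Both have strong converses and extend to coordination within a fidelity $\Delta$.

## I. Introduction

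Empirical coordination [1] asks that the joint type of the actions in a network be close to a desired distribution. When one node sees the action $X$ and another produces $Y$, the required rate is $I(X;Y)$. A version with a fidelity criterion was given in [2]. Mylonakis, Stavrou and Skoglund [3] considered the case where $X$ is seen only through the noisy observations $\hat X$ of $L$ agents, as in the CEO problem [4]. Letting $L\to\infty$ before $n\to\infty$, they showed that a rate $I(\hat X;Y|X)$ per agent suffices when $X-\hat X-Y$.

The agents of [3] are statistically identical, yet each has its own codebook, so the system contains infinitely many different devices. We ask whether one device, copied $L$ times, can do the job, and how many copies are needed. The copies cannot be assigned different tasks, and only the histogram of their messages carries information.

Identical encoders have been studied for distributed source coding at positive rates [5], for detection [6] and for scalar estimation [7]. For continuous parameters, the number of quantization levels limits the dimension that can be estimated [8]. Here the unknown is a discrete sequence of growing length. The closest results concern channels that destroy order. With $L$ uses, a strictly positive noisy permutation channel of rank $K$ carries about $\frac{K-1}{2}\ln L$ nats [9], [10]. Growing alphabets are treated in [11], [12]. In those models a single sender knows the message. In ours, no agent knows the action or its compressed description, and no agent has a random generator. To our knowledge, the number of agents required in this setting has not been determined before.

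We show that, for invertible channels without zero entries, these handicaps cost nothing to first order in two ranges of $K$. Section III treats $K=o(n)$. Section IV treats $n\ll K=n^{1+o(1)}$ and shows that its formula can fail for $K\ge n^{1+c}$. Section V adds the fidelity criterion. We do not determine the threshold for $K$ proportional to $n$, for singular channels, or for channels with zero entries.

The main difficulty arises for bounded $K$. There, one deterministic function must have prescribed output probabilities, to exponential accuracy, for most action sequences at once, however weak the noise is. We construct it by combining von Neumann's pairing trick [13] with error feedback in the spirit of sigma-delta quantization [14]. We also use unbiased estimation by channel inversion, as in [15]. The converses rest on Shtarkov's sum [16].

## II. General Definitions

We keep the source model of [3]. The alphabets $\mathbb X$ and $\mathbb Y$ are finite, $r=|\mathbb X|\ge2$, and information is measured in nats. The action $X^n$ is i.i.d. according to a PMF $p_0$ whose smallest value $p_{\min}$ is positive. Given $X^n$, the observations $\hat X_1^n,\dots,\hat X_L^n\in\mathbb X^n$ are independent outputs of the memoryless channel $W=p_{\hat X|X}$. The smallest and largest entries of $W$ are $W_{\min}$ and $W_{\max}$. The desired PMF $p_{X,Y}=p_0p_{Y|X}$ is arbitrary; no Markov chain is imposed.

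**Definition 1 (Regular channel).** The channel $W$ is *regular* if its matrix is invertible and $W_{\min}>0$.

**Definition 2 (Identical-agent code).** An $(n,K,L)$ *identical-agent code* consists of one function $f:\mathbb X^n\to\{0,\dots,K-1\}$ and a decoder. Agent $l$ sends $M_l=f(\hat X_l^n)$, and the decoder maps $(M_1,\dots,M_L)$ to $Y^n\in\mathbb Y^n$.

Both $K$ and $L$ may depend on $n$. All limits are taken as $n\to\infty$.

**Definition 3 (Achieving and missing).** Let $P_{X^n,Y^n}$ be the joint type of the actions and let
$$\mathsf d_n=\|P_{X^n,Y^n}-p_{X,Y}\|_{TV}.$$
A sequence of codes *achieves* $p_{X,Y}$ if $\mathsf d_n\to0$ in probability. It *misses the fidelity* $\Delta\ge0$ if $\Pr(\mathsf d_n\le\Delta+\delta)\to0$ for some $\delta>0$.

**Definition 4 (Direct-observation rate).**
$$R(\Delta)=\min\big\{I(X;\hat Y):\ \|p_0q_{\hat Y|X}-p_{X,Y}\|_{TV}\le\Delta\big\}.$$
This function is convex, does not involve $W$, and satisfies $R(0)=I(X;Y)$.

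## III. Small Message Alphabets

This section covers $K=o(n)$, which includes one-bit agents. Put
$$\rho_n=\frac{K-1}{2n}\ln\Big(1+\frac LK\Big).$$

**Theorem 1.** *Let $W$ be regular and $2\le K=o(n)$.*

1. *If $\liminf\rho_n>I(X;Y)$, some sequence of $(n,K,L)$ identical-agent codes achieves $p_{X,Y}$.*
2. *If $\limsup\rho_n<R(\Delta)$, every such sequence misses the fidelity $\Delta$.*

*Proof:* See Appendix A.

**Remark 1.** If each one-bit agent may have its own encoder and the decoder knows who sent each bit, then $O(n)$ agents reach any fixed $\Delta>0$. It is enough to assign a constant number of them to each coordinate. Thus a common encoder has an exponential price whenever $R(\Delta)>0$.

**Remark 2.** The condition $W_{\min}>0$ cannot simply be dropped. Noiseless agents all send the same message, so they convey at most $\ln K$ nats.

For a noisy example, take a uniform binary action, $W(0|0)=1$, $W(0|1)=1/2$ and $K=2$. If $x^n$ has at most $0.6n$ ones, then $\Pr(M_1=1|x^n)$ is a multiple of $2^{-\lfloor0.6n\rfloor}$. On a set of probability tending to one, the messages therefore have at most $2^{0.6n}+1$ different conditional laws. By Lemma 2 (in Appendix B), no number of agents achieves $Y=X$.

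Invertibility is needed only for the value of the threshold. If $W_{\min}>0$ and the rows of $W$ are merely distinct, our proof achieves every $p_{X,Y}$ when $\liminf\rho_n>\ln r$.

For one-bit messages, different encoders do not improve the threshold as long as the messages are unlabelled.

**Theorem 2.** *Let $W_{\min}>0$. Suppose that the agents use arbitrary encoders $f_l:\mathbb X^n\to\{0,1\}$ and that the decoder sees only $\sum_lf_l(\hat X_l^n)$. If $\limsup\frac1{2n}\ln L<R(\Delta)$, the fidelity $\Delta$ is missed.*

*Proof:* See Appendix A.

## IV. Large Message Alphabets

We now turn to $K\gg n$, where a message is long enough to name a position in the block. Put $\ell=\ln(K/n)$.

**Theorem 3.** *Let $W$ be regular, $\ell\to\infty$ and $\ell=o(\ln n)$.*

1. *If $\liminf L\ell/n>I(X;Y)$, some sequence of $(n,K,L)$ identical-agent codes achieves $p_{X,Y}$.*
2. *If $\limsup L\ell/n<R(\Delta)$, every such sequence misses the fidelity $\Delta$.*

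*Proof:* See Appendix A.

**Remark 3.** In a binning scheme such as that of [3], part of each bin index is spent on the agent's own noise. In our scheme, an agent examines many segments and reports on one where that part takes a prescribed value, so that part need not be sent. This selection requires $\ell=o(\ln n)$.

The next statement shows that this restriction is not an artifact of the proof. It is an elementary quantitative form of the fact, due to [4], that a finite sum rate leaves a positive error frequency.

**Proposition 1.** *Let $W_{\min}>0$ and $\mathbb Y=\mathbb X$. Every code with $L$ messages of alphabet size $K$ satisfies*
$$\frac1n\sum_{i=1}^n\Pr(Y_i\ne X_i)\ge\frac{p_{\min}}2\exp\Big(-\frac{L\ln K}{n\,p_{\min}W_{\min}}\Big).$$
*Consequently, if $K\ge n^{1+c}$ for a fixed $c>0$, achieving $Y=X$ requires $L\ell/n\to\infty$.*

*Proof:* See Appendix A.

## V. Imperfect Empirical Coordination

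We now express the results in terms of the fidelity criterion of [2], [3].

**Definition 5 (Required number of agents).** $L^*(n,K,\Delta)$ is the least $L$ for which some $(n,K,L)$ identical-agent code has $\mathbb E\,\mathsf d_n\le\Delta$.

**Theorem 4.** *Let $W$ be regular and $\Delta>0$. If $2\le K=o(n)$, then*
$$\frac{K-1}{2n}\ln\Big(1+\frac{L^*(n,K,\Delta)}K\Big)\to R(\Delta).$$
*If $K/n\to\infty$ and $K=n^{1+o(1)}$, then*
$$\frac{L^*(n,K,\Delta)}n\ln\frac Kn\to R(\Delta).$$

*Proof:* Fix $\epsilon>0$. Being convex, $R$ is continuous at $\Delta>0$, so $R(\Delta')<R(\Delta)+\epsilon$ for some $\Delta'<\Delta$. Choose $L$ so that $\rho_n$, respectively $L\ell/n$, tends to $R(\Delta)+\epsilon$. Part 1 of Theorem 1 or 3, applied to a PMF attaining $R(\Delta')$, gives $\mathbb E\,\mathsf d_n\le\Delta'+o(1)$. This proves the upper bounds.

Part 2 of those theorems holds along subsequences, with the same proof. Since missing $\Delta$ implies $\liminf\mathbb E\,\mathsf d_n>\Delta$, the lower bounds follow. ∎

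**Remark 4.** Take a uniform binary action, the target $Y=X$ and $0<\Delta<1/2$. For a binary symmetric channel with any fixed crossover probability in $(0,1/2)$,
$$L^*(n,2,\Delta)=4^{\,n(1-h_2(\Delta))+o(n)},$$
where $h_2$ is the binary entropy in bits. At crossover $0$, just as at crossover $1/2$, no number of agents suffices for large $n$.

## Appendix A: Proofs of Theorems 1–3 and Proposition 1

Both achievability proofs use the length-$k$ code $(z,y)$ of Lemma 1, with accuracy $\eta$, on disjoint blocks that cover all but $o(n)$ positions. The decoder estimates the index $z$ of each block and applies $y$. If the expected fraction of wrong indices is $\epsilon_n$, convexity of total variation gives
$$\mathbb E\,\mathsf d_n\le\eta+\epsilon_n+o(1).\tag{1}$$
Since $\eta$ is arbitrary, it suffices to obtain $\epsilon_n\le2\eta+o(1)$.

The matrix $W^{\otimes k}$ is invertible. Hence every $\varphi:\mathbb X^k\to\mathbb R$ has a unique $\tilde\varphi:\mathbb X^k\to\mathbb R$ such that
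$$\mathbb E[\tilde\varphi(\hat X^k)\mid X^k=x^k]=\varphi(x^k)\quad\text{for all }x^k.\tag{2}$$

### Proof of Theorem 1

Given $X^n$, the messages are i.i.d. Part 2 therefore follows from Lemma 2 and the first bound of Lemma 3. We prove part 1.

**Setup.** Let
$$\Lambda=\max_{b\in\mathbb X}\sum_ap_0(a)\ln\frac1{W(b|a)}.\tag{3}$$
For each $a$, the average over $b$ of $\ln(1/W(b|a))$ is at least $\ln r$, with equality only for a uniform row. Not all rows are uniform, so $\Lambda>\ln r\ge I(X;Y)$. Choose
$$I(X;Y)<R<R'<R''<\min\{\Lambda,\liminf\rho_n\}.$$
Take $k,Q,z,y$ from Lemma 1. Let $\psi=\gamma\tilde z$, where $\gamma>0$ is so small that $|\psi|\le1$ and $\gamma Q\le1$. Put
$$K'=K-1,\qquad\nu=n/K'\to\infty,\qquad\delta=e^{-\nu R'}.$$

Fix $K_0$ with $R'/K_0<\frac13\ln(1/W_{\max})$. For each $n$ we are in one of two cases.

- *Case I: $K'\ge K_0$.* Let $S=\emptyset$.
- *Case II: $K'<K_0$.* Let $S$ be the set of $o(n)$ positions reserved in Lemma 5.

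Let $J=\lfloor(n-|S|)/(kK')\rfloor$. Outside $S$, choose disjoint blocks $\mathcal B_{c,j}$ of length $k$, for $1\le c\le K'$ and $1\le j\le J$. They leave at most $|S|+kK'=o(n)$ positions uncovered. Let $\mathbf z_c\in\{1,\dots,Q\}^J$ list the indices of the action on $\mathcal B_{c,1},\dots,\mathcal B_{c,J}$.

**Codebook design.** The codebook is a vector $(u_0,\dots,u_J)\in[0,1]^{J+1}$, to be fixed below. Define
$$\theta_{c,j}=\frac12+\frac18\big(u_0+u_j\psi(\hat x_{\mathcal B_{c,j}})\big)\in\Big[\frac14,\frac34\Big],\qquad G(\mathbf z)=\frac12+\frac18\Big(u_0+\frac\gamma J\sum_{j=1}^Ju_jz_j\Big).$$
By (2),
$$\frac1J\sum_{j=1}^J\mathbb E[\theta_{c,j}\mid x^n]=G(\mathbf z_c).\tag{4}$$

**Encoder design.** We construct a deterministic $f$ such that, for large $n$,
$$\big|K'\Pr(f(\hat X^n)=c\mid x^n)-w(x_S)G(\mathbf z_c)\big|\le\delta/2\tag{5}$$
for all $c\ge1$ and all $x^n$ in a set $\mathcal G$ with $\Pr(\mathcal G)\to1$. The factor $w$ satisfies $\frac12W_{\min}^{|S|}\le w\le1$. Neither $\mathcal G$ nor $w$ depends on the codebook.

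*Case I.* Consider the randomized rule that picks $(c,j)$ uniformly, sends $c$ with probability $\theta_{c,j}$, and otherwise sends $0$. By (4), it sends $c$ with probability $G(\mathbf z_c)/K'$. Lemma 4 turns it into a deterministic $f$. Since $K'W_{\max}^{n/3}\le\delta/2$ for large $n$, (5) holds with $w=1$ and $\mathcal G=\mathbb X^n$.

*Case II.* Lemma 4 may now be too inaccurate, and we use Lemmas 5 and 6. Let $t=\lceil n^{3/4}\rceil$ and
$$t_1=\lceil\log_2(K'J)\rceil,\qquad B=2^{t-t_1},\qquad N=n-|S|-k.$$
Then $\ln B\ge N^{0.7}$ for large $n$, so Lemma 6 supplies a symbol $b$, integers $m_a$ and functions $h_\theta$. The encoder works as follows.

1. If the event $A$ of Lemma 5 fails, it sends $0$. Otherwise it extracts $t$ bits from $\hat x_S$.
2. The first $t_1$ bits select one of $2^{t_1}$ slots. Of these, $K'J$ are assigned bijectively to the pairs $(c,j)$. If the slot is unassigned, it sends $0$.
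3. It reads the remaining bits as an integer $V\in\{0,\dots,B-1\}$.
4. It counts the number $C$ of positions outside $S\cup\mathcal B_{c,j}$ at which $\hat x_i\ne b$. It sends $c$ if $V<B\,h_{\theta_{c,j}}(C)$, and $0$ otherwise.

Let $\mathcal G$ consist of the sequences for which $x_S$ is good in the sense of Lemma 5 and each symbol $a$ occurs at least $m_a+k$ times outside $S$. Lemma 5 and Chebyshev's inequality give $\Pr(\mathcal G)\to1$.

Given $x^n\in\mathcal G$, the observations on $S$, on $\mathcal B_{c,j}$ and on the remaining $N$ positions are independent. Lemmas 5 and 6 therefore yield
$$\Pr(f(\hat X^n)=c\mid x^n)=\Pr(A|x_S)\,2^{-t_1}\sum_{j=1}^J\big(\mathbb E[\theta_{c,j}|x^n]+\xi_j\big),$$
where $|\xi_j|\le e^{-n\Lambda+o(n)}$ uniformly. Put $w(x_S)=K'J\,2^{-t_1}\Pr(A|x_S)$. Since $\delta\ge e^{-nR'}$ and $R'<\Lambda$, (5) follows from (4).

**Decoder design.** Let $F_c$ be $K'$ times the fraction of agents that send $c$. For each $c\ge1$, the decoder looks for a value $w'$ of the function $w$ and a vector $\mathbf z'$ such that
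$$|F_c-w'G(\mathbf z')|\le\delta.$$
It takes any such $\mathbf z'$ as its estimate of $\mathbf z_c$, and an arbitrary vector if there is none.

**Performance analysis.** Write $w=w(X_S)$. A wrong estimate of $\mathbf z_c$ implies one of the following events:

- (a) $X^n\notin\mathcal G$;
- (b) $X^n\in\mathcal G$ and $|F_c-wG(\mathbf z_c)|>\delta$;
- (c) $|wG(\mathbf z_c)-w'G(\mathbf z')|\le2\delta$ for some $w'$ and some $\mathbf z'\ne\mathbf z_c$.

Event (a) has vanishing probability. For $x^n\in\mathcal G$, (5) gives $\operatorname{Var}(F_c|x^n)\le2K/L$. Hence, for every codebook and large $n$,
$$\Pr(\text{b})\le\frac{8K}{L\delta^2}\le\frac{8e^{2\nu R'}}{e^{2\nu R''}-1}\to0.$$

For (c), draw $u_0,\dots,u_J$ independently and uniformly. Fix $w,w'$ and $\mathbf z,\mathbf z'$ with $z_j\ne z'_j$ for some $j$. The difference $wG(\mathbf z)-w'G(\mathbf z')$ is affine in the codebook. The coefficient of $u_0$ is $(w-w')/8$, and that of $u_j$ is $\gamma(wz_j-w'z'_j)/(8J)$. Since $\gamma Q\le1$,
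$$\gamma w\le\gamma w|z_j-z'_j|\le\gamma|wz_j-w'z'_j|+|w-w'|.$$
One of the two coefficients thus has modulus at least $\gamma w/(16J)$. The difference lies in $[-2\delta,2\delta]$ with probability at most $64J\delta/(\gamma w)$.

There are at most $r^{|S|}Q^J\le r^{|S|}e^{\nu R}$ competing pairs $(w',\mathbf z')$. Also $J\le\nu$, and $|S|=o(\nu)$ in both cases. Averaged over the codebook,
$$\Pr(\text{c})\le\frac{128\,\nu}\gamma\Big(\frac r{W_{\min}}\Big)^{|S|}e^{-\nu(R'-R)}\to0.$$
For a fixed codebook, $\Pr(\text{c})$ does not depend on $c$. We fix a codebook that does at least as well as the average, and (1) completes the proof. ∎

For the last claim of Remark 2, note that distinct rows of $W$ give distinct rows of $W^{\otimes k}$. For a generic $\psi$ with $|\psi|\le1$, the map $x^k\mapsto\mathbb E[\psi(\hat X^k)|x^k]$ is then injective. Use its values in place of $\gamma z$, with $R=\ln r$. The bound for (c) holds with $\gamma$ replaced by the least gap between these values. The decoder recovers almost all blocks of the action and then applies Lemma 1.

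### Proof of Theorem 2

Let $Z$ be the sum of the messages, and put
$$g_l(x^n)=\Pr(f_l(\hat X_l^n)=1|x^n),\qquad\mu=\sum_lg_l,\qquad v=1+\sum_lg_l(1-g_l).$$
Changing one coordinate of $x^n$ multiplies each of $g_l$ and $1-g_l$ by a factor between $1/\kappa$ and $\kappa$, where $\kappa=1/W_{\min}$. It therefore changes $\ln v$ by at most $2\ln\kappa$. It also changes $\mu$ by at most $\kappa\sum_l\min(g_l,1-g_l)\le2\kappa v$.

Define $\bar v\in[1,1+L]$ by $\ln\bar v=\mathbb E\ln v(X^n)$, and let $\tau=e^{n^{2/3}}$. By McDiarmid's inequality, the set $\mathcal G=\{\bar v/\tau\le v\le\bar v\tau\}$ has probability $1-o(1/n)$.

Transform $X^n$ into an independent copy, one coordinate at a time. Each intermediate sequence has law $p_0^n$, so all of them lie in $\mathcal G$ with probability $1-o(1)$. The values of $\mu$ at the two ends then differ by at most $2\kappa n\bar v\tau$. Fixing a suitable value of the copy and applying Chebyshev's inequality to $Z-\mu(X^n)$, we obtain a fixed set $\mathcal O$ of $O(n\bar v\tau)$ integers with $\Pr(Z\in\mathcal O)\to1$.

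On the other hand, Fourier inversion gives
$$\max_j\Pr(Z=j|x^n)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2(v-1)\sin^2(s/2)}\,ds=O(v^{-1/2}).$$
Hence
$$\sum_{j\in\mathcal O}\max_{x^n\in\mathcal G}\Pr(Z=j|x^n)=O\big(n\tau^{3/2}\sqrt{\bar v}\big)\le\sqrt L\,e^{o(n)},$$
and Lemma 2 applies. ∎

### Proof of Theorem 3

If $L\le n\rho/\ell$ for a constant $\rho>0$, the second bound of Lemma 3 is at most $n\rho+o(n)$. Part 2 then follows from Lemma 2. We prove part 1, first with a randomized encoder.

**Setup.** Choose $I(X;Y)<R<R'<\liminf L\ell/n$ and $\epsilon\in(0,1)$ with $(1+\epsilon)R<(1-\epsilon)^2R'$. By ignoring some agents, assume that $L=\lfloor nR'/\ell\rfloor$. Take $k,Q,z,y$ from Lemma 1.

Let $\varphi_u=\mathbf 1\{z=u\}$ for $1\le u\le Q$. For small $\gamma\in(0,1)$, the functions $(1-\gamma)/Q+\gamma\tilde\varphi_u$ are nonnegative and sum to one. An agent can thus generate, from its observation of a block, a symbol $U$ whose law given the action is
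$$V(u|z)=(1-\gamma)/Q+\gamma\mathbf 1\{u=z\}.$$
Let $h>0$ be the entropy of a row of $V$.

For a constant $\omega$, put $m=k\omega R'/(1+\epsilon)$ and $\mu=\lceil(1-\epsilon)m\rceil$. Then
$$(1-\epsilon)\mu>k\omega R.\tag{6}$$
Take $\omega$ so large that $\omega h>\epsilon$, $\omega(\eta\gamma)^2\ge1$ and $\epsilon^2m\ge1/\eta$. Let $J=\lceil\omega\ell\rceil$, and form $\Sigma=\lfloor n/(kJ)\rfloor$ disjoint segments of $J$ blocks each.

For $\mathbf z\in\{1,\dots,Q\}^J$, let $T(\mathbf z)$ be the set of words whose fraction of agreements with $\mathbf z$ is within $J^{-1/3}$ of $\gamma+(1-\gamma)/Q$. Then $V^J(T(\mathbf z)|\mathbf z)\to1$. Each word of $T(\mathbf z)$ has probability $e^{-Jh+o(\ell)}$ given $\mathbf z$, so $|T(\mathbf z)|\le e^{Jh+o(\ell)}$.

**Codebook design.** Let $q=e^{-Jh+\epsilon\ell}<1$. For each segment $\sigma$ and each $i\in\{1,\dots,J\}$, draw an independent labelling $\lambda_{\sigma,i}$ of $\{1,\dots,Q\}^J$. Each word independently receives label $0$ with probability $1-q$, and otherwise a uniform label in $\{1,\dots,\lfloor e^\ell\rfloor\}$. Since $\ell=o(\ln n)$, we have $q\Sigma\to\infty$.

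**Encoder design.** The agent picks $i$ uniformly and generates a word $\mathbf U_\sigma$ for every segment. Let
$$\mathcal N=\{\sigma:\lambda_{\sigma,i}(\mathbf U_\sigma)\ne0\},\qquad\Gamma=(1+\epsilon)q\Sigma.$$
If $|\mathcal N|\le\Gamma$, it selects each $\sigma\in\mathcal N$ with probability $1/\Gamma$, these choices being mutually exclusive, and sends $(\sigma,i,\lambda_{\sigma,i}(\mathbf U_\sigma))$. In all remaining cases it sends $0$. The number of messages is at most $1+\Sigma Je^\ell\le1+K/k\le K$.

**Decoder design.** A vector $\mathbf z'$ is *consistent* with the message $(\sigma,i,c)$ if $c\in\lambda_{\sigma,i}(T(\mathbf z'))$. For each segment, the decoder picks any vector consistent with all messages about that segment, and an arbitrary vector if there is none.

**Performance analysis.** Fix $x^n$ and a segment $\sigma$, with true index vector $\mathbf z$. Put $\bar\alpha=q/(J\Gamma)$, so that $LJ\bar\alpha\to m$. The estimate is wrong in at most $\eta J$ places unless one of the following occurs:

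- (a) $\mathbf z$ is inconsistent with some message about $\sigma$;
- (b) the messages about $\sigma$ contain fewer than $\mu$ distinct values of $i$;
- (c) some $\mathbf z'$ that differs from $\mathbf z$ in more than $\eta J$ places is consistent with $\mu$ messages about $\sigma$ having distinct values of $i$.

All probabilities below are averaged over the labellings. Event (a) requires some agent to report a word outside $T(\mathbf z)$, so
$$\Pr(\text{a})\le LJ\bar\alpha\big(1-V^J(T(\mathbf z)|\mathbf z)\big)\to0.$$

For (b), let $\alpha_i$ be the probability, given the labellings, that an agent's message begins with $(\sigma,i)$. Then
$$\frac{\alpha_i}{\bar\alpha}\le g_i:=\frac1q\sum_{\mathbf u}V^J(\mathbf u|\mathbf z)\,\mathbf 1\{\lambda_{\sigma,i}(\mathbf u)\ne0\}.$$
The words outside $T(\mathbf z)$ contribute $o(1)$ to the mean of $g_i$. The contribution of the others has mean $1-o(1)$ and variance at most $e^{-\epsilon\ell+o(\ell)}$. Thus $\mathbb E|g_i-1|\to0$. Moreover,
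$$\mathbb E[\alpha_i/\bar\alpha]=\Pr\big(1+\mathrm{Bin}(\Sigma-1,q)\le\Gamma\big)\to1.$$
It follows that $\mathbb E|\alpha_i/\bar\alpha-1|\to0$, uniformly in $i$.

Given the labellings, the number of distinct values of $i$ received has mean $\sum_i\big(1-(1-\alpha_i)^L\big)$. Each term is $L$-Lipschitz in $\alpha_i$, so this mean tends to $m$ in probability. The variance is at most the mean, because occupancy indicators are negatively correlated. Chebyshev's inequality gives
$$\Pr(\text{b})\le\frac1{\epsilon^2m}+o(1)\le\eta+o(1).$$

For (c), fix $\mathbf z'$. Given the labellings, an agent sends a message that begins with $(\sigma,i)$ and is consistent with $\mathbf z'$ with probability at most $\bar\alpha\beta_i$, where
$$\beta_i=\frac1q\sum_{\mathbf u}V^J(\mathbf u|\mathbf z)\,\mathbf 1\{0\ne\lambda_{\sigma,i}(\mathbf u)\in\lambda_{\sigma,i}(T(\mathbf z'))\}.$$
Separating the words in $T(\mathbf z')$ from the others,
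$$\mathbb E\beta_i\le V^J(T(\mathbf z')|\mathbf z)+\frac{q\,|T(\mathbf z')|}{\lfloor e^\ell\rfloor}\le e^{-(1-\epsilon)\ell+o(\ell)}.$$
Here Hoeffding's inequality bounds the first term by $\exp(-2J(\eta\gamma-J^{-1/3})^2)\le e^{-\ell}$. The $\beta_i$ are independent. A union bound over $\mathbf z'$, the $\mu$ agents and their distinct values of $i$ gives, by (6),
$$\Pr(\text{c})\le e^{kJR}(LJ\bar\alpha)^\mu e^{-\mu(1-\epsilon)\ell+o(\ell)}\to0.$$

These bounds are uniform in $x^n$ and $\sigma$. Some choice of labellings therefore gives $\epsilon_n\le2\eta+o(1)$ in (1). Finally, Lemma 4 makes the encoder deterministic. It changes the conditional law of the message tuple by at most $LKW_{\max}^{n/3}\to0$ in total variation. ∎

### Proof of Proposition 1

The observed symbols are independent given $X^n$, so
$$L\ln K\ge\sum_lI(\hat X_l^n;M_l|X^n)\ge\sum_{l,i}I(\hat X_{l,i};M_l|X^n).$$
Fix symbols $a\ne a'$, an agent $l$, a position $i$ and the action outside $i$. Let $P_b$ be the law of $M_l$ given $\hat X_{l,i}=b$, and let $\bar P_a=\sum_bW(b|a)P_b$. When $X_i=a$, the conditional mutual information is
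$$\sum_bW(b|a)D(P_b\|\bar P_a)\ge W_{\min}\sum_bW(b|a')D(P_b\|\bar P_a)\ge W_{\min}D(\bar P_{a'}\|\bar P_a).$$

Let $D_i$ be the sum of these last divergences over $l$. It is the divergence between the laws of the whole message tuple under $X_i=a'$ and under $X_i=a$. We have shown that
$$\sum_i\mathbb ED_i\le\frac{L\ln K}{p_{\min}W_{\min}}.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test between these laws sum to at least $\frac12e^{-D_i}$. Hence $\Pr(Y_i\ne X_i)\ge\frac12p_{\min}\mathbb Ee^{-D_i}$, and Jensen's inequality gives the bound.

For the target $Y=X$, the error frequency is at most $\mathsf d_n$. The last assertion follows because $K\ge n^{1+c}$ implies $\ln K\le(1+1/c)\ell$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 1 (Two-node coordination [1]).** *For $R>I(X;Y)$ and $\eta>0$, there exist $k\ge2$, an integer $2\le Q\le e^{kR}$, and maps $z:\mathbb X^k\to\{1,\dots,Q\}$ and $y:\{1,\dots,Q\}\to\mathbb Y^k$ such that*
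$$\mathbb E\|P_{X^k,y(z(X^k))}-p_{X,Y}\|_{TV}\le\eta.$$

**Lemma 2 (Strong converse).** *Let $Y^n$ be a function of a discrete observation $O$. Suppose that $\Pr(X^n\in\mathcal G)\to1$, $\Pr(O\in\mathcal O)\to1$ and*
$$\sum_{o\in\mathcal O}\max_{x^n\in\mathcal G}\Pr(O=o|x^n)\le e^{n\rho+o(n)},$$
*where $\rho<R(\Delta)$. Then the fidelity $\Delta$ is missed.*

*Proof:* Take $\rho<\rho'<R(\Delta)$. By compactness, there is $\delta>0$ such that every joint PMF $P$ with $\|P-p_{X,Y}\|_{TV}\le\Delta+\delta$ and $\|P_X-p_0\|_{TV}\le\delta$ has mutual information at least $\rho'$. For a fixed $y^n$, the probability that $(X^n,y^n)$ has such a type $P$ is at most $e^{-nD(P\|p_0\times P_Y)}\le e^{-n\rho'}$. Summing over types and over $o$ gives
$$\Pr(\mathsf d_n\le\Delta+\delta)\le o(1)+(n+1)^{r|\mathbb Y|}e^{n(\rho-\rho')+o(n)}\to0.\qquad∎$$

**Lemma 3 (Shtarkov's sum).** *Let $\mathcal S=\sum_{m^L}\max_g\prod_lg(m_l)$, where $g$ ranges over the PMFs on $K$ symbols. Then*
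$$\ln\mathcal S\le\frac{K-1}2\ln\Big(1+\frac LK\Big)+O(K),\qquad\ln\mathcal S\le L+L\ln\Big(1+\frac KL\Big),$$
*with an absolute implied constant.*

*Proof:* These estimates are standard; we include a proof for uniformity in $K$. Each type contributes at most one, so $\mathcal S\le\binom{L+K}L$. This gives the second bound. For the first, Stirling's inequalities give
$$\mathcal S=\frac{L!\,e^L}{L^L}\sum_{n_1+\dots+n_K=L}\ \prod_c\frac{n_c^{n_c}e^{-n_c}}{n_c!}\le e\sqrt L\sum_{n_1+\dots+n_K=L}\ \prod_c(n_c+1)^{-1/2}.$$
One of the $K$ counts is at least $L/K$, and the others sum to at most $L$. Therefore
$$\mathcal S\le eK^{3/2}e^K\Big(\sum_{j\ge0}\frac{e^{-jK/L}}{\sqrt{j+1}}\Big)^{K-1}\le K^{3/2}e^{K+1}\big(1+\sqrt{\pi L/K}\big)^{K-1}.\qquad∎$$

**Lemma 4 (Random rounding).** *Let $W_{\min}>0$, let $n$ be large and let $K\le n^2$. For every randomized encoder with $K$ messages, there is a deterministic one whose message probabilities, given any $x^n$, differ from the original ones by at most $W_{\max}^{n/3}$.*

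*Proof:* Draw the values $f(\hat x^n)$ independently according to the randomized encoder. We have $\sum_{\hat x^n}W^n(\hat x^n|x^n)^2\le W_{\max}^n$. By Hoeffding's inequality and a union bound, the claim fails with probability at most $2Kr^n\exp(-2W_{\max}^{-n/3})<1$. ∎

**Lemma 5 (Exactly fair bits).** *Let $W_{\min}>0$. Let $S$ consist of $t=\lceil n^{3/4}\rceil$ groups of $\lceil\ln^2n\rceil$ pairs of positions, all disjoint. Call $x_S$ good if every group contains a pair with equal action symbols. Let $A$ be the event that the two observed symbols differ in every pair. Then:*

1. *$\Pr(X_S\text{ is good})\to1$, and $\Pr(A|x_S)\ge W_{\min}^{|S|}$ for every $x_S$.*
2. *There is a function of $\hat X_S$ that, given $A$ and any good $x_S$, is exactly uniform on $\{0,1\}^t$.*

*Proof:* A pair has equal action symbols with probability at least $1/r$. Thus $X_S$ fails to be good with probability at most $t(1-1/r)^{\ln^2n}\to0$. The bound on $\Pr(A|x_S)$ holds because $A$ is nonempty.

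Order the alphabet. For each group, output the parity of the number of pairs whose observed symbols are in increasing order. In a given group, take a pair with equal action symbols and swap its two observations. This preserves $A$ and the conditional probability of the outcome. It flips the bit of that group and no other. Hence all $2^t$ outputs are equally likely. ∎

**Lemma 6 (Rounding with error feedback).** *Let $W_{\min}>0$, let $b$ attain the maximum in (3), and put $m_a=\lfloor Np_0(a)-N^{2/3}\rfloor$. Let $C$ be the number of positions $i\le N$ with $\hat X_i\ne b$. For large $N$, every integer $B$ with $\ln B\ge N^{0.7}$, and every $\theta\in[\frac14,\frac34]$, there is a function*
$$h_\theta:\{0,\dots,N\}\to\{0,1/B,\dots,1\}$$
*such that*
$$\big|\mathbb E[h_\theta(C)|x^N]-\theta\big|\le e^{-N\Lambda+o(N)}$$
*for every $x^N$ in which each symbol $a$ occurs at least $m_a$ times. The $o(N)$ term is uniform in $B$, $\theta$ and $x^N$.*

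*Proof:* We first find a linear recurrence that the law of $C$ satisfies for all these $x^N$ at once. We then use it to move the rounding errors onto very unlikely values of $C$.

*The recurrence.* Put
$$d=N-\sum_am_a=\Theta(N^{2/3}),\qquad D=d+1,\qquad\beta_a=\frac{1-W(b|a)}{W(b|a)},\qquad\beta=\max_a\beta_a.$$
The generating function of $P_j=\Pr(C=j|x^N)$ is
$$P(\zeta)=\prod_{i=1}^NW(b|x_i)(1+\beta_{x_i}\zeta).$$
It equals $\Pi(\zeta)=\prod_a(1+\beta_a\zeta)^{m_a}$ times a polynomial of degree $d$. Hence the $D$th derivative of $P/\Pi$ vanishes. Expand this derivative by Leibniz's rule and multiply by $\Pi(\zeta)\prod_a(1+\beta_a\zeta)^D$. The result is
$$\sum_{s=0}^DA_s(\zeta)P^{(D-s)}(\zeta)=0,\tag{7}$$
where
$$A_s(\zeta)=\binom Ds\sum_{\sum_as_a=s}\frac{s!}{\prod_as_a!}\prod_a(-\beta_a)^{s_a}(m_a)_{s_a}(1+\beta_a\zeta)^{D-s_a}$$
and $(m)_s=m(m+1)\cdots(m+s-1)$.

The polynomials $A_s$ do not depend on $x^N$, and $A_0(0)=1$. The absolute values of the coefficients of each $A_s$ sum to at most $(4rN)^D(1+\beta)^{rD}=N^{O(d)}$.

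For $D\le j\le N$, extract the coefficient of $\zeta^{j-D}$ in (7). Writing $A_{s,u}$ for the coefficient of $\zeta^u$ in $A_s$, we get
$$\sum_{s=0}^D\sum_{u=0}^{j-D}A_{s,u}\frac{(j-s-u)!}{(j-D-u)!}\,P_{j-s-u}=0.$$
The value $P_j$ appears only for $s=u=0$, with coefficient $j!/(j-D)!\ge1$. Every factorial ratio is at most $N^D$. Therefore
$$P_j=\sum_{i<j}c_{j,i}P_i\quad(d<j\le N),\qquad|c_{j,i}|\le N^{O(d)},\tag{8}$$
with coefficients $c_{j,i}$ that do not depend on $x^N$.

*The rounding.* Start with $v_0=\dots=v_N=\theta$. For $j=N,N-1,\dots,0$, round $v_j$ down to a multiple of $1/B$, and let $e_j\in[0,1/B)$ be the amount removed. If $j>d$, also add $e_jc_{j,i}$ to $v_i$ for every $i<j$. Let $h_\theta(j)$ be the final value of $v_j$.

Before it is rounded, each $v_i$ changes by at most $N\cdot N^{O(d)}/B$. This is less than $1/4$ for large $N$, because $d\ln N=o(N^{0.7})$. Thus $h_\theta$ takes values in $\{0,1/B,\dots,1\}$.

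Initially $\sum_iP_iv_i=\theta$. By (8), the steps with $j>d$ leave this sum unchanged. Consequently,
$$\Big|\sum_jP_jh_\theta(j)-\theta\Big|\le\sum_{j\le d}P_j\le(1+N\beta)^d\prod_aW(b|a)^{m_a}=e^{-N\Lambda+o(N)}.\qquad∎$$
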